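# Networks of Influence Diagrams of Optimal Size: Representing a Bayesian Game by Its Shortest Description

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to a constant factor, the size of the smallest Network of Influence Diagrams (NID) that is equivalent to a given Bayesian game. Gal and Pfeffer (2008) proved that size linear in the tables of the game suffices. Suppose that the game has $m$ type–action pairs, and that a $d$-bit program produces its tables from $k$ real constants in $\tau$ steps. We show that size $O(m+k+d/\log d+\log\tau)$ suffices. This bound contains the linear one and can be exponentially smaller. When the described game may include auxiliary players, the bound is optimal for every game. We also characterize the optimal size in terms of the equilibrium set alone. In the other direction, every NID of size $s$ can be converted to a four-player Bayesian game of size $2^{O(s)}$, and size $2^{\Omega(s)}$ is sometimes necessary.

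## 1. Introduction

Bayesian games (Harsanyi, 1967) are the standard model of agents who are uncertain about one another. Their tables have an entry for every combination of types and actions, so they quickly become too large to write down. Graphical languages address this difficulty. Multi-agent influence diagrams, or MAIDs (Koller & Milch, 2001), break a game into variables. NIDs (Gal & Pfeffer, 2008) link several MAIDs, each serving as a model that some agent may be using.

The main theorem about NIDs states that every Bayesian game $B$ has an equivalent NID of size $O(|B|)$, where $|B|$ counts the entries in its tables (Gal & Pfeffer, 2008, Theorem 6.2). The proof copies the tables into the NID, so it never yields a saving. The reverse conversion in that work passes through two exponential steps, and the authors leave open whether it can be improved. Neither conversion tells us which games have small NIDs.

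We answer this question using the same notion of equivalence. Our NID stores a program for the tables, and three additional agents are given incentives to carry out that program exactly. Running time contributes only its logarithm to the size. A matching converse shows that every small NID is explained by a description of this kind.

Table 1 lists some consequences. Here $m$ is the number of type–action pairs, which is the length of a single strategy profile.

| Input | Gal and Pfeffer | This paper |
|---|---|---|
| Real tables | linear | linear, optimal in the worst case |
| Rational tables of $L$ bits, each number counted once | linear | $O(m+\log L)$ |
| $q\times q$ games with 0/1 payoffs, bits counted | $O(q^2)$ | $O(q^2/\log q)$, optimal in the worst case |
| Tables printed by an $O(m)$-bit program in time $2^{O(m)}$, bits counted | up to $2^{\Theta(m)}$ | $\Theta(m)$ |
| NID of size $s$, converted to a Bayesian game | doubly exponential | $2^{\Theta(s)}$ in the worst case |

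Table 1: Sizes of conversions

Section 2 fixes the definitions. Section 3 states the main theorem, and Section 4 gives the reverse conversion and the optimality results. Section 5 presents examples, Section 6 discusses earlier work, and Section 7 concludes. The theorems are proved in the Appendix.

## 2. Syntax and Semantics

Logarithms are binary, and $[\cdot]$ denotes the indicator of a condition.

### 2.1 Bayesian Games

A Bayesian game $B$ has players $1,\dots,n$. Player $i$ has finite sets $T_i$ of types and $C_i$ of actions, beliefs $p_i(\mathbf t_{-i}\mid t_i)$, and utilities $u_i(\mathbf t,\mathbf c)$. The *shape* of $B$ is the list of numbers $|T_i|,|C_i|$. Let $T$ be the disjoint union of the $T_i$, write $C_t=C_i$ for $t\in T_i$, and put $m=\sum_{t\in T}|C_t|$. Then $m\le|B|\le 2^{O(m)}$.

A *profile* $\sigma$ assigns a distribution $\sigma(\cdot\mid t)$ on $C_t$ to each type. The interim payoffs are

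$$V_{t_i,c_i}(\sigma)=\sum_{\mathbf t_{-i},\,\mathbf c_{-i}}p_i(\mathbf t_{-i}\mid t_i)\,u_i(\mathbf t,\mathbf c)\prod_{j\ne i}\sigma(c_j\mid t_j).\tag{1}$$

The set $\mathrm{Eq}(B)$ of Bayesian Nash equilibria consists of the profiles for which

$$\sigma(c\mid t)>0\ \Longrightarrow\ V_{t,c}=\max_{c'}V_{t,c'}\qquad\text{for all }t,c.\tag{2}$$

### 2.2 Networks of Influence Diagrams

A NID is a collection of *blocks*, each a MAID with chance, decision and utility nodes. A decision has the same owner and domain wherever it appears. For a decision $D$ in block $K$ and an agent $\beta$, the chance node $\mathrm{Mod}[\beta,D]$ names the block that $\beta$ believes is used to make $D$. In that block, $D$ must occur as a decision or chance node. As in Gal and Pfeffer (2008), a Mod node that always names its own block is omitted.

The meaning of a NID is given by a single MAID, built as follows.

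1. Each chance or utility node $X$ of $K$ that descends from a decision has a copy $X^K_\beta$ for every agent $\beta$. The copy has the table of $X$, and its parents are $\beta$'s copies of the parents of $X$. Every other chance or utility node has one copy, common to all agents.
2. Each decision $D$ of $K$, with owner $\alpha$, gives a decision node $\mathrm{BR}[D]^K$. It observes $\alpha$'s copies of the informational parents of $D$. A joint value of these parents is a *context*.
3. Each such $D$ also has a copy $D^K_\beta$ for every $\beta$. When $\mathrm{Mod}[\beta,D]=K'$, this copy equals $D^{K'}_\alpha$. The exception is the case $\beta=\alpha$ and $K'=K$, when it equals $\mathrm{BR}[D]^K$.

The semantics requires this graph to be acyclic, and we verify this for the NIDs we construct. An agent's utility is the sum of its own copies of its utility nodes. An *equilibrium* assigns a decision rule to each BR node so that no change of one rule benefits its owner (Gal & Pfeffer, 2008, Definitions 2.3 and 3.4). These rules are the *best response* strategies. They determine the *actually played* strategies, and the two agree when no owner models itself as using another block.

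### 2.3 Size and Equivalence

The *size* of a NID counts its agents, blocks, nodes, edges, domain values and table entries. Only nonzero probabilities are stored, and a Mod node lists only the blocks it can name. Decision nodes have no tables, since a NID does not specify strategies.

A single number can hold much information, so we also use a stricter measure. The *bit size* of a NID with rational entries is the same count, with each entry charged its length in binary.

**Definition 2.1** (Gal & Pfeffer, 2008, Definition 6.1). A NID is *equivalent* to $B$ if there is an injective map from types $t$ to (block, agent) pairs with the following properties. The agent has one decision in that block, with domain $C_t$ and no informational parents. In every equilibrium, the best response and actually played strategies at these decisions agree. The profiles obtained in this way are exactly those in $\mathrm{Eq}(B)$.

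Counting the domain values of these decisions shows that an equivalent NID has size at least $m$.

## 3. Conversion to NIDs

An *arithmetic circuit* computes its outputs from its inputs and the number 1 by the operations $+,-,\times,\div$, and never divides by zero. Inputs and outputs count as gates. Fix a universal Turing machine that simulates any other machine with a constant increase in program length and a polynomial increase in time.

**Definition 3.1.** A *description* of a circuit consists of $k$ real constants and a program of $d\ge2$ bits that prints the circuit within $\tau\ge d$ steps. The constants are supplied to $k$ designated inputs. The *cost* of the description is

$$k+\frac{d}{\log d}+\log\tau .$$

A description of a Bayesian game prints its shape and a circuit that computes its table entries from the constants.

A program that prints rational tables directly gives a description with $k=0$, with at most a constant factor increase in cost. The cost is then Levin's (1984) measure $d+\log\tau$, with the program counted in machine words rather than bits.

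**Theorem 3.2.** *If a Bayesian game $B$ has a description with parameters $k,d,\tau$, then $B$ is equivalent to a NID of size*

$$O\!\left(m+k+\frac{d}{\log d}+\log\tau\right).$$

*The equilibria of the NID correspond one-to-one with those of $B$. Its utilities are integers in $[-10,10]$. Outside $2k$ parentless binary chance nodes, its probabilities are $0$, $\frac12$ or $1$. In particular, when $k=0$ the bound holds for bit size.*

The NID has a block for each type, and one further block called *Machine*. In *Machine*, three additional agents, the *clerks*, each observe a random address of $O(\log\tau)$ bits and choose a sign. A clerk's decision rule thus holds one real number per address. The utilities force these numbers to record a run of the program, followed by an exact evaluation of Equation 1. Each type reads the resulting payoffs through a Mod node.

**Corollary 3.3.** *(a) Every Bayesian game has an equivalent NID of size $O(|B|)$. (b) If its tables are rational and occupy $L$ bits, it has one of bit size $O(m+L/\log L)$. (c) In that case it also has one with rational entries and size $O(m+\log L)$.*

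Part (a) is the theorem of Gal and Pfeffer. Part (c) gives the optimal size $\Theta(m)$ whenever $L\le 2^{O(m)}$. It relies on a few long numbers, which Part (b) avoids.

## 4. Conversion to Bayesian Games

The same clerks give a conversion in the opposite direction.

**Theorem 4.1.** *(a) Every NID of size $s$ can be converted to a four-player Bayesian game of size $2^{O(s)}$ with independent uniform types. The equilibria correspond one-to-one. The first player has a type for each context of each BR node, and this type plays the NID's best response strategy in that context.*

*(b) For every $s\ge2$, some NID of bit size $O(s)$ has a binary decision without informational parents that has the following property. If a type in a Bayesian game has the same set of equilibrium strategies as this decision, then the game has size $2^{\Omega(s)}$.*

### 4.1 The Smallest Equivalent NID

Complicated tables can have simple equilibria, as when every type has a dominant action. A lower bound must therefore take account of other games with the same equilibria.

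**Definition 4.2.** An *extension* of $B$ is a Bayesian game whose first $n$ players have the types and actions of $B$, and whose equilibria, restricted to those players, form exactly $\mathrm{Eq}(B)$. Let $\kappa(B)$ be the least cost of a description of an extension. Let $\kappa_0(B)$ be the least such cost with $k=0$.

**Theorem 4.3.** *For every Bayesian game $B$, the least size of an equivalent NID is $\Theta(m+\kappa(B))$. If $B$ is rational, the least bit size is $\Theta(m+\kappa_0(B))$. The implied constants do not depend on $B$.*

The least size can also be read directly from the equilibrium set.

**Definition 4.4.** A polynomial $P(\sigma,z)$ *defines* the set of profiles $\sigma$ such that $P(\sigma,z)=0$ for some $z\in[-1,1]^r$. Let $\delta(B)$ be the least value of $k+\log G$ over division-free circuits, with $k$ real constants and $G$ gates, that compute a polynomial defining $\mathrm{Eq}(B)$.

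**Theorem 4.5.** *For every Bayesian game $B$, the least size of an equivalent NID is $\Theta(m+\delta(B))$.*

## 5. Examples

The first example shows an exponential saving for payoffs that are hard to compute.

**Example 5.1.** Each square of a $q\times q$ chessboard belongs to a player, who privately favors White or Black according to a fair coin. Every player places one of the twelve pieces on her square or leaves it empty. She receives 1 if the position is legal and her side can force a win with White to move. Otherwise she receives 0.

Here $m=26q^2$ and $|B|\ge 26^{q^2}$. A program of $O(\log q)$ bits solves all positions by backward induction in time $2^{O(q^2)}$. The smallest equivalent NID therefore has bit size $\Theta(q^2)$. Generalized chess is EXPTIME-complete (Fraenkel & Lichtenstein, 1981), so these payoffs have no polynomial-size Boolean circuits unless all of EXPTIME does.

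The next two examples show that Parts (b) and (a) of Corollary 3.3 are tight. In both, two players have one type and $q$ actions each, and share a payoff matrix with ones on the diagonal.

**Example 5.2.** Let the other entries be 0 or 1. The pure equilibria are exactly the entries equal to 1, so these games have $2^{q^2-q}$ different equilibrium sets. A NID of bit size $s$, together with the map in Definition 2.1, can be written in $O(s\log s)$ bits. Most of these games therefore need bit size $\Omega(q^2/\log q)$, which Corollary 3.3(b) attains.

**Example 5.3.** Put zeros below the diagonal, and algebraically independent numbers $a_{ij}\in(0,\frac12)$ above it. For $i<j$, exactly one equilibrium gives both players the support $\{i,j\}$. Indeed, indifference forces the probabilities of row $i$ and column $j$ to be $1/(2-a_{ij})$. Both players then earn more than $\frac12$, while every other action earns less.

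Each number $1/(2-a_{ij})$ is thus first-order definable from the entries of any equivalent NID. By quantifier elimination over the reals, it is algebraic over the field that those entries generate. The NID must have at least $q(q-1)/2=\Omega(|B|)$ entries.

## 6. Relationship with Other Models

The closest result is Theorem 6.2 of Gal and Pfeffer (2008), and we know of no later improvement of its bound. We retain their use of one block per type, and their device of fixing an unused decision by a dominant action. Bayesian action-graph games (Jiang & Leyton-Brown, 2010) also express all Bayesian games, and save space under particular symmetries and independencies. Foxabbott, Subramani and Ward (2025) extend MAIDs to incomplete information and prove an equivalence with extensive form games. Our results differ in identifying the optimal size for each game.

Performing arithmetic with equilibrium probabilities is an established technique (Datta, 2003; Daskalakis, Goldberg, & Papadimitriou, 2009; Etessami & Yannakakis, 2010). From this work we take the pairing of a value with a checker, the sharing of many gates among three players, and the separation of numerators from denominators.

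Levy (2016) and Vigeral and Viossat (2016) proved that every nonempty compact semialgebraic set of profiles is a projection of an equilibrium set. Levy showed that three additional players suffice. Vigeral and Viossat bound the number of binary players, with a term linear in the number of defining polynomials. Theorem 4.5 is a counterpart for NIDs that is tight for each equilibrium set. Its proof uses their idea of steering play to a known point of the set. Theorem 4.1(b) uses their method of counting connected components.

Succinct games are known to encode exponentially long computations (Feigenbaum, Koller, & Shor, 1995; Schoenebeck & Vadhan, 2012; Ianovski, 2017). Fox et al. (2023) prove a NEXPTIME-hardness result for MAIDs. Such reductions preserve the answer to a decision problem, whereas here the whole equilibrium set must be preserved, with only a constant factor lost in size.

Finally, Theorem 4.3 is analogous to the polynomial relation between Levin's measure and oracle circuit size (Allender et al., 2006). We also use the computation tableau of Cook (1971), and the storage of a circuit in the digits of a number (Siegelmann & Sontag, 1994).

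## 7. Conclusion

Up to a constant factor, the smallest NID for a Bayesian game is as large as one strategy profile plus the cheapest description of an extension of the game. The linear bound is the special case in which every table entry is a separate constant.

These results concern representation only. The construction adds three agents whose decision rules have $\tau^{O(1)}$ contexts, so it does not make equilibria easier to compute. A natural next question is to characterize the optimal size when the number of contexts is also charged.

## 8. Appendix A

For $s\ge 2$, a description has cost $O(s)$ exactly when $k=O(s)$, $d=O(s\log s)$ and $\tau=2^{O(s)}$. The cost therefore remains $O(s)$ if we process the description by a fixed algorithm that uses $O(s\log s)$ further bits and $2^{O(s)}$ steps. We use this fact throughout.

### 8.1 Payoff Systems

**Definition 8.1.** A *system* consists of types $t$ with action sets $C_t$, *hidden variables* $z\in[-1,1]^r$, and a circuit computing numbers $V_{t,c}(\sigma,z)$ and $W_1(\sigma,z),\dots,W_r(\sigma,z)$. A *solution* is a pair $(\sigma,z)$ that satisfies (2) and the *sign conditions*

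$$W_j>0\Rightarrow z_j=1,\qquad W_j<0\Rightarrow z_j=-1 .$$

We then call $\sigma$ a *solution profile*.

By Equation 1, a description of $B$ gives a system with $r=0$ whose solutions are $\mathrm{Eq}(B)$. The constants are unchanged, and the cost grows by at most a constant factor.

**Lemma 8.2.** *The equilibria of a NID of size $s$ are the solutions of a system with $r=0$, whose types are the pairs (BR node, context). Its circuit is division-free, has $2^{O(s)}$ gates and at most $s$ real constants, and has a description of cost $O(s)$. If the NID has bit size $s$, there is such a system, with divisions allowed, that has cost $O(s)$ and $k=0$.*

*Proof.* The expected value of a utility node is a sum over assignments to the chance and decision nodes. Each term is a utility times a product of one probability per node. Fix a BR node. Every term contains exactly one entry of its rule. The owner's expected utility thus has the form $\sum_{t,c}\sigma(c\mid t)V_{t,c}$, where $t$ ranges over the contexts of this node and $V_{t,c}$ does not involve its rule. The rule is optimal exactly when (2) holds in these contexts.

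We obtain $V_{t,c}$ by evaluating the expected utility with $\sigma(c\mid t)$ set to 1 and all other entries of the rule set to 0. The product of all domain sizes in the NID is at most $2^s$, so there are at most $s2^s$ pairs $(t,c)$.

It remains to evaluate each sum with $2^{O(s)}$ gates, although the MAID may have order $s^2$ nodes. Drop the omitted Mod nodes, which are constant. Call a node *shared* if it is a common copy, a BR node, or the owner's copy of a decision. The last case includes blocks in which that decision occurs as a chance node. Every other copy is *private* to its agent.

There are at most $2^{2s}$ assignments to the shared nodes, and at most $2^s$ to the private nodes of any one agent. By Steps 1–3 of Section 2.2, each table or rule involves the private nodes of at most one agent. Once the shared nodes are fixed, the sum therefore factors into one sum per agent. This gives $2^{O(s)}$ gates.

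The circuit can be printed in time $2^{O(s)}$ from the structure of the NID, which occupies $O(s\log s)$ bits. The table entries serve as its constants. If the bit size is $s$, they can instead be built from 1 with $O(s)$ gates. $\square$

**Lemma 8.3.** *Any set of types in a system can be replaced by hidden variables, in polynomial time and without new constants, so that the new solution profiles are the restrictions of the old ones to the remaining types.*

*Proof.* Consider a type with actions $1,\dots,q$ and payoffs $V_1,\dots,V_q$. Introduce hidden variables $z_1,\dots,z_{q-1}$. Put $\eta_j=(1+z_j)/2$ and $\eta_q=1$, and substitute $\eta_j\prod_{i<j}(1-\eta_i)$ for the probability of action $j$. Define

$$Y_q=V_q,\qquad Y_j=\eta_jV_j+(1-\eta_j)Y_{j+1},\qquad W_j=V_j-Y_{j+1}.$$

The sign conditions hold exactly when $Y_j=\max(V_j,Y_{j+1})$ for every $j<q$. In that case the expected payoff $Y_1$ equals $\max_jV_j$, which is condition (2).

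Conversely, take a strategy that satisfies (2), and let $j^*$ be the last action in its support. For $j\le j^*$, let $\eta_j$ be the probability of $j$ given that no earlier action is played. For $j>j^*$, choose $\eta_j$ optimally by backward induction. For $j\le j^*$ the value $Y_j$ is the overall maximum, so all sign conditions hold. $\square$

**Lemma 8.4.** *Suppose a system has a division-free circuit with $G$ gates and $k$ real constants. Then some system with the same solution profiles has a description of cost $O(m+k+\log G)$. It uses one additional constant, which is rational.*

*Proof.* Place the inputs and the number 1 first, and copies of the outputs last. Each computed gate can be written as

$$x_j=\Big(\sum_{i<j}(a_{ji}+a'_{ji}-b_{ji})x_i\Big)\Big(\sum_{i<j}b'_{ji}x_i\Big)$$

with coefficients in $\{0,1\}$. List these $O(G^2)$ bits as $(1+\varepsilon_l)/2$, where $\varepsilon_l=\pm1$, and let $\xi=\sum_l2^{-l}\varepsilon_l$. Add hidden variables $z'_l$ with

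$$W'_l=\xi-\sum_{i<l}2^{-i}z'_i ,$$

and replace bit $l$ by $(1+z'_l)/2$.

If $z'_i=\varepsilon_i$ for all $i<l$, then $W'_l$ is nonzero and has the sign of $\varepsilon_l$. By induction, the new sign conditions hold exactly when $z'=\varepsilon$. The new circuit depends only on the shape and on $G,k,r$. A program of $O(m+\log G)$ bits prints it in time polynomial in $G$. $\square$

### 8.2 Schemes

We next turn a description into quadratic equations whose coefficients are cheap to compute. Let $\mathrm{cl}(x)=\max(-2,\min(2,x))$. Number types, actions and constants from 0, with the types of each player consecutive.

**Definition 8.5.** A *scheme* has a variable $v_a$ for each *address* $a\in\{0,1\}^w$, constants $\rho_j\in[-1,1]$, and distinct addresses $\mathrm{in}(t,c)$, $\mathrm{out}(t,c)$ and $\mathrm{const}(j)$. In each of these three families, an address is a fixed prefix followed by its indices in binary fields. Put $e_a=\sigma(c\mid t)$ if $a=\mathrm{in}(t,c)$, put $e_a=\rho_j$ if $a=\mathrm{const}(j)$, and put $e_a=0$ otherwise. Let

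$$F_a(v,v')=e_a+\sum_{b,b'}\big(\gamma_0(a,b,b')+\gamma_1(a,b,b')\,v_b+\gamma_2(a,b,b')\,v_bv'_{b'}\big),$$

where $\gamma_0\in\{0,1\}$ and $\gamma_1,\gamma_2\in\{0,\frac12,1\}$. A *solution* is a pair $(\sigma,v)$ such that

$$v_a=\mathrm{cl}(F_a(v,v))\quad\text{for all }a,\tag{3}$$

and (2) holds with $V_{t,c}=v_{\mathrm{out}(t,c)}$.

**Lemma 8.6.** *Let a system have a description with parameters $k,d,\tau$. There is a scheme whose solutions correspond one-to-one with those of the system, with $\sigma$ unchanged. It has $w=O(\log\tau)$, and its constants are $1$, $-1$ and $2k$ others. A Boolean circuit of size $O(d/\log d+\log\tau)$ computes its coefficients. If $r=0$, every solution has $|v_a|\le1$ for all $a$.*

*Proof. Step 1: bounding the values.* Represent each value in the circuit as $x/y$, with $x,y\in[-1,1]$ and $y>0$. A variable or the number 1 has denominator 1. A real constant $\rho$ becomes the pair of constants $\big(\rho/(1+|\rho|),\,1/(1+|\rho|)\big)$. The sum or difference, product and quotient of $(x,y)$ and $(x',y')$ become

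$$\Big(\frac{xy'\pm x'y}{2},\frac{yy'}{2}\Big),\qquad(xx',\,yy'),\qquad(xx'y',\,yx'^2).$$

Replace each output by its numerator times the denominators of all other outputs. This multiplies all outputs by a common positive number, so the solutions are unchanged.

Using the constants $\pm1$, each of these steps can be performed by gates of the single form $\frac12(x_1+x_2)x_3$. We obtain a circuit of size $\tau^{O(1)}$ in which all values lie in $[-1,1]$.

Label its gates with strings of $\lambda=O(\log\tau)$ bits, each a tag followed by two index fields. In increasing order, the tags denote strategy inputs, constants, hidden inputs, internal gates, outputs $V$ and outputs $W$. Number the internal gates so that the order of labels is topological.

*Step 2: printing the wires.* Fix a one-tape machine that is given the program, and $\lambda$ in unary. It runs the program, carries out Step 1, and halts with its head on cell 0. For $i\in\{1,2,3\}$ and labels $g,g'$, let $\langle i,g,g'\rangle$ be the integer obtained by concatenating them in binary. The machine leaves 1 in this cell if $g'$ is argument $i$ of gate $g$, and 0 otherwise.

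The machine takes $\tau^{O(1)}$ steps. Choose $\ell=O(\log\tau)$ so that the run fits on a cyclic tape of $2^\ell$ cells and ends before time $2^\ell-1$. Record the state in the scanned cell. The next symbol in a cell is then a fixed function, $\mathrm{next}$, of three adjacent symbols. Halted configurations do not change.

*Step 3: the equations.* For times $\theta$, cells $j$ and symbols $\chi$, introduce variables with the following right-hand sides $F_a$:

$$\begin{aligned}
\mathrm{tape}(0,j,\chi)&:\ [\text{cell }j\text{ initially holds }\chi],\\
\mathrm{pair}(\theta,j,\chi_1,\chi_2)&:\ \mathrm{tape}(\theta,j-1,\chi_1)\,\mathrm{tape}(\theta,j,\chi_2),\\
\mathrm{tape}(\theta+1,j,\chi)&:\ \sum_{\mathrm{next}(\chi_1,\chi_2,\chi_3)=\chi}\mathrm{pair}(\theta,j,\chi_1,\chi_2)\,\mathrm{tape}(\theta,j+1,\chi_3).
\end{aligned}$$

Write $\mu_i(g,g')$ for the variable $\mathrm{tape}(2^\ell-1,\langle i,g,g'\rangle,1)$. For each label $g$ with an internal or output tag, add

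$$\begin{aligned}
\mathrm{left}(g)&:\ \tfrac12\sum_{g'<g}\big(\mu_1(g,g')+\mu_2(g,g')\big)\,\mathrm{val}(g'),\\
\mathrm{right}(g)&:\ \sum_{g'<g}\mu_3(g,g')\,\mathrm{val}(g'),\\
\mathrm{val}(g)&:\ \mathrm{left}(g)\,\mathrm{right}(g).
\end{aligned}$$

The addresses in, const and out are those of $\mathrm{val}(g)$ for the strategy inputs, the constants and the outputs $V$. The first two kinds have right-hand side $e_a$. For each of the $r$ hidden variables, add

$$\mathrm{val}(z_j):\ \tfrac12\,\mathrm{hid}(j),\qquad\qquad\mathrm{hid}(j):\ \mathrm{hid}(j)+\mathrm{val}(W_j).$$

All remaining addresses have right-hand side 0. In the format of Definition 8.5, we place constant terms at $b=b'=0$ and linear terms at $b'=0$.

*Step 4: the solutions.* Fix $\sigma$ and values $\mathrm{hid}(j)=2z_j\in[-2,2]$. The other equations determine their variables one after another. By induction on time, the tape variables are the indicators of the run. By induction on labels, $\mathrm{val}(g)$ is the value of gate $g$ at $(\sigma,z)$, or 0 if the label is unused. All these variables, including left and right, lie in $[-1,1]$, so $\mathrm{cl}$ has no effect on them. The remaining equations read $2z_j=\mathrm{cl}(2z_j+W_j)$, which are exactly the sign conditions.

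*Step 5: the coefficients.* An address consists of a constant number of fields of $O(\log\tau)$ bits. Apart from the initial tape, a coefficient is determined by a constant number of equality, order and successor tests on fields and fixed numbers. Each test takes $O(\log\tau)$ gates.

The initial tape is blank beyond its first $d+\lambda+O(1)$ cells. Every Boolean function of $q$ variables has a circuit with $O(2^q/q)$ gates of fan-in two (Lupanov, 1958). Looking up the initial tape therefore takes $O(d/\log d+\log\tau)$ gates. $\square$

### 8.3 The Clerks

Fix a scheme and a profile $\sigma$. Draw addresses $R=(R_0,R_1,R_2)$ and an index $H\in\{1,2\}$ independently and uniformly. Clerk $\alpha_0$ observes $(R_0,H)$, and clerk $\alpha_h$ observes $R_h$ for $h=1,2$. They choose $A_0,A_1,A_2\in\{-1,1\}$. A *probe* is a random variable $E$ that, given $(R,H)$, has mean $e_{R_0}$ and is independent of these choices. The clerks' utilities are

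$$\begin{aligned}
U_0&=A_0\Big([R_0=R_1=R_2]\,(2A_H-E)-\gamma_0(R)-2\gamma_1(R)A_1-4\gamma_2(R)A_1A_2\Big),\\
U_h&=-[H=h]\,[R_h=R_0]\,A_0A_h\qquad(h=1,2).
\end{aligned}\tag{4}$$

Let $v^h_a$ be twice the mean of $A_h$ in context $a$.

**Lemma 8.7.** *If the clerks' rules are best responses to one another, then $v^1=v^2$ and this vector satisfies (3). Every $v$ that satisfies (3) arises in this way. It arises from exactly one triple of rules if $|v_a|<2$ for all $a$.*

*Proof.* Let $y_{a,h}$ be the mean of $A_0$ in context $(a,h)$. The conditional expected utility of $\alpha_0$ in this context is

$$2^{-2w}\,y_{a,h}\big(v^h_a-F_a(v^1,v^2)\big).$$

That of $\alpha_h$ in context $a$ is $-2^{-w-2}y_{a,h}v^h_a$. All contexts have positive probability.

If $v^h_a>F_a$, optimality forces $y_{a,h}=1$, and hence $v^h_a=-2$. If $v^h_a<F_a$, it forces $y_{a,h}=-1$, and hence $v^h_a=2$. In these cases, and in the case of equality, $v^h_a=\mathrm{cl}(F_a(v^1,v^2))$. The right side does not depend on $h$, which proves the first claim.

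Given $v$ satisfying (3), set $v^1=v^2=v$ and $y_{a,h}=\mathrm{sign}(v_a-F_a)$, with $\mathrm{sign}(0)=0$. All three rules are then optimal. If $|v_a|<2$, clerk $\alpha_h$ must be indifferent at $a$, which forces $y_{a,h}=0$. $\square$

Now give a type $t$ that chooses $c$ the payoff

$$[R_1=\mathrm{out}(t,c)]\,[A_1=1].\tag{5}$$

Its expectation is $2^{-w}\big(\frac12+\frac14v^1_{\mathrm{out}(t,c)}\big)$. The type is therefore best responding exactly when (2) holds for the scheme.

We say that a game or NID *realizes* a scheme if its equilibria map onto the solutions with $\sigma$ unchanged, and each solution with all $|v_a|<2$ comes from exactly one equilibrium. By Lemma 8.7, it suffices to implement (4) and (5).

**Lemma 8.8.** *Every scheme is realized by a Bayesian game that has the given players and the three clerks, independent uniform types, and size $O\big(n\,2^{3w}\prod_i|T_i||C_i|\big)$.*

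*Proof.* The clerks' observations are their types, and the payoffs are (4) and (5). If $R_0=\mathrm{in}(t,c)$ with $t\in T_i$, let $E=|T_i|\cdot[\text{player }i\text{ has type }t\text{ and plays }c]$. Otherwise let $E$ be the constant $e_{R_0}$. This is a probe. $\square$

**Lemma 8.9.** *Suppose a scheme has $k'$ constants and a coefficient circuit of size $G$. It is realized by a NID of size $O(m+k'+w+G)$, in which each type has a decision of the form required by Definition 2.1 and no owner models itself as using another block. The utilities are integers in $[-10,10]$. All probabilities are $0$, $\frac12$ or $1$, except in one $\pm1$ coin of mean $\rho_j$ for each constant.*

*Proof.* A Boolean gate is a deterministic chance node of constant size. We use two further constructions.

- The indicators that a field of at most $w$ bits equals $0,\dots,q-1$ take $O(q+w)$ gates in total, using a binary decoding tree.
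- The bits of a node with $q$ values can be extracted in size $O(q)$. Repeatedly take the quotient and remainder on division by two; the table sizes decrease geometrically.

*The block Machine.* This block contains fair coins for the bits of $R$ and $H$, the coins for the constants, and the clerks' decisions. For each player $i$ it contains a decision $D_i$, with domain $C_i$ and no informational parents. In this block, player $i$ receives $[D_i=0]$.

The node $\mathrm{Mod}[\alpha_0,D_i]$ reads the lowest $\lceil\log|T_i|\rceil$ bits of the field of $R_0$ that holds $t$ in $\mathrm{in}(t,c)$. These bits distinguish the types of $i$, because they are numbered consecutively. The node names the block $K_t$ of the matching type $t\in T_i$, or that of a fixed type of $i$ if none matches. Its size is $O(|T_i|)$.

Compute the indicators of $R_0=\mathrm{in}(t,c)$, $R_0=\mathrm{const}(j)$, $R_1=\mathrm{out}(t,c)$ and $D_i=c$. From them compute

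$$E=\sum_i\sum_{t\in T_i}\sum_{c\in C_i}[R_0=\mathrm{in}(t,c)]\,[D_i=c]+\sum_j[R_0=\mathrm{const}(j)]\cdot\mathrm{coin}_j .$$

At most one term is nonzero, so this takes size $O(m+k'+w)$. The utilities (4) take a further $O(w+G)$. They are integers of absolute value at most $3+1+2+4=10$.

For each type $t$, add a deterministic chance node $Z_t$ with domain $C_t\cup\{\bot\}$. It equals $c$ if $R_1=\mathrm{out}(t,c)$ and $A_1=1$, and equals $\bot$ if there is no such $c$. Its parents are a bit saying whether such a $c$ exists, and the lowest $\lceil\log|C_t|\rceil$ bits of the action field of $R_1$. This takes size $O(|C_t|)$.

*The block $K_t$, for $t\in T_i$.* This block contains the decision $D_i$, owned by $i$, and a decision $Z_t$, owned by $\alpha_1$. Neither has informational parents. The node $\mathrm{Mod}[i,Z_t]$ always names *Machine*. Player $i$ receives $[D_i=Z_t]$, computed by comparing bits, and $\alpha_1$ receives $[Z_t=\bot]$. The block has size $O(|C_t|)$. We map $t$ to $(K_t,i)$, and let $\sigma(\cdot\mid t)$ be the rule at $\mathrm{BR}[D_i]^{K_t}$.

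*Validity.* All other Mod nodes name their own blocks, so no owner models itself elsewhere. No agent has two decisions in one block, so each block has perfect recall. In the MAID, an edge between blocks starts at $i$'s copy of $D_i$ in $K_t$, or at $\alpha_1$'s copy of $Z_t$ in *Machine*. Neither these nodes nor their ancestors receive an edge from another block. Each block's fragment is acyclic, so the MAID is acyclic.

*Equilibria.* The nodes $\mathrm{BR}[D_i]^{Machine}$ and $\mathrm{BR}[Z_t]^{K_t}$ affect only the utilities $[D_i=0]$ and $[Z_t=\bot]$. Their equilibrium rules are therefore uniquely fixed.

When $R_0=\mathrm{in}(t,c)$ with $t\in T_i$, clerk $\alpha_0$'s copy of $D_i$ in *Machine* is the action chosen in $K_t$. Hence $\alpha_0$'s copy of $E$ is a probe, and the clerks face (4). Player $i$'s copy of $Z_t$ in $K_t$ is imported from *Machine*. The only utility of $i$ affected by $\mathrm{BR}[D_i]^{K_t}$ is therefore (5). $\square$

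In this NID, each utility node depends on only one decision of its owner. Its equilibria thus remain the same if an agent may change several rules at once.

### 8.4 Proofs of the Main Results

**Theorem 3.2** (size is bounded by the cost of a description).

*Proof.* Form the system of Equation 1, which has $r=0$, and apply Lemmas 8.6 and 8.9. The size is $O(m+k+d/\log d+\log\tau)$. Every solution of the scheme has all $|v_a|\le1$, so each equilibrium of $B$ extends to exactly one equilibrium of the NID. The coins for the constants $\pm1$ are deterministic, which leaves $2k$ exceptional coins. $\square$

**Corollary 3.3** (bounds for explicit tables).

*Proof.* For (a), use the table entries as constants. The program needs only the shape, so $d=O(m)$ and $\log\tau=O(\log|B|)$. For (b), store the tables in the program, so that $k=0$, $d=O(L)$ and $\tau=L^{O(1)}$.

For (c), multiply the polynomials (1) by a common positive denominator. They then have a division-free circuit with $L^{O(1)}$ gates and no real constants. Apply Lemmas 8.4, 8.6 and 8.9. The only constant introduced is rational, and so is the pair that replaces it in Lemma 8.6. $\square$

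**Theorem 4.1** (the reverse conversion is singly exponential).

*Proof.* For (a), take the system of Lemma 8.2 and give all its types to one player. Pad their action sets to a common size. A new action pays one less than the type's first action, so it is never played in a solution. The description still has cost $O(s)$, and $r=0$. Lemma 8.6 gives a scheme with $w=O(s)$ and all $|v_a|\le 1$ in every solution. Lemma 8.8 then gives the required game and correspondence.

For (b), take one type with actions 0 and 1, and let $x=\sigma(1)-\sigma(0)$. Put $V_0=0$, and let $V_1$ be the result of applying $x\mapsto2x^2-1$ a total of $2^s$ times. Then $V_1(\cos\phi)=\cos(2^{2^s}\phi)$, so $V_1$ has $2^{2^s}$ distinct roots in $(-1,1)$. The solutions are these roots and possibly the endpoints. The system has a description of cost $O(s)$ with $k=0$, so Lemmas 8.6 and 8.9 give a NID of bit size $O(s)$.

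Suppose that a game $B'$, with $m'$ type–action pairs, has a type with this finite set of equilibrium strategies. Then $\mathrm{Eq}(B')$ has at least $2^{2^s}$ connected components. Under the map $\sigma(c\mid t)=x_{t,c}^2$, it is the image of the real algebraic set

$$\sum_cx_{t,c}^2=1,\qquad \nu_t-V_{t,c}=y_{t,c}^2,\qquad x_{t,c}\,y_{t,c}=0\qquad\text{for all }t,c,$$

where $V$ now denotes the interim payoffs of $B'$. These equations have at most $3m'$ variables and degree at most $2m'$.

A subset of $\mathbb R^p$ defined by polynomial equations of degree at most $\Delta$ has at most $\Delta(2\Delta-1)^{p-1}$ components (Milnor, 1964). Hence $(4m')^{3m'}\ge2^{2^s}$, and $|B'|\ge m'=\Omega(2^s/s)$. $\square$

**Theorem 4.3** (optimality for every game).

*Proof.* For the upper bound, take a cheapest description of an extension and form its system by Equation 1. Hide the types of the additional players by Lemma 8.3. The solution profiles are now $\mathrm{Eq}(B)$, and the cost is $O(m+\kappa(B))$. Lemmas 8.6 and 8.9 give an equivalent NID of that size. Starting from a description with $k=0$ gives bit size $O(m+\kappa_0(B))$.

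For the lower bound, take an equivalent NID of size $s$, and recall that $m\le s$. Apply Lemma 8.2. Use Lemma 8.3 to hide all types other than those named in Definition 2.1. Naming these types and their actions takes $O(s\log s)$ bits. We obtain a system of cost $O(s)$ whose solution profiles are $\mathrm{Eq}(B)$.

Lemmas 8.6 and 8.8 turn this system into an extension of $B$ of size $2^{O(m+s)}=2^{O(s)}$. By (4) and (5), each of its entries is a rational affine function of the $O(s)$ constants of the scheme. A circuit for all entries can be printed in time $2^{O(s)}$ from the program of the system. Hence $m+\kappa(B)=O(s)$.

If the NID has bit size $s$, use the last statement of Lemma 8.2. The only constants of the scheme are then $\pm1$, so $m+\kappa_0(B)=O(s)$. $\square$

**Theorem 4.5** (characterization by the equilibrium set).

*Proof.* Let $P$ define $\mathrm{Eq}(B)$ using $k$ constants and $G$ gates. By Nash's theorem there is some $\sigma^*\in\mathrm{Eq}(B)$, which we supply as $m$ further constants. Consider the system

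$$V_{t,c}=P(\sigma,z)^2\big(\sigma^*(c\mid t)-\sigma(c\mid t)\big),\qquad W_j=0 .$$

Every pair $(\sigma,z)$ with $P=0$ is a solution. Suppose instead that $P\ne0$, and that $\sigma$ differs from $\sigma^*$ at a type $t$. Some action in the support of $\sigma(\cdot\mid t)$ then has negative payoff, while another action has positive payoff. This violates (2). A solution with $P\ne0$ therefore has $\sigma=\sigma^*$, and the solution profiles are exactly $\mathrm{Eq}(B)$.

The circuit has $O(G+m)$ gates. Lemmas 8.4, 8.6 and 8.9 give an equivalent NID of size $O(m+k+\log G)$.

Conversely, take an equivalent NID of size $s$ and its system from Lemma 8.2. The solutions are given by $2^{O(s)}$ polynomial inequalities $Q_j\ge0$. These state that the rules are probability distributions, and that

$$\sigma(c\mid t)\,(V_{t,c}-V_{t,c'})\ge0\qquad\text{for all }t,c,c'.$$

Let $\Lambda>0$ bound every $Q_j$ when all variables lie in $[-1,1]$, and put $P=\sum_j(Q_j-\Lambda y_j^2)^2$. Let $z$ consist of the $y_j$ and of the rule entries that do not correspond to types of $B$. Then $P$ defines $\mathrm{Eq}(B)$. It has a division-free circuit with $2^{O(s)}$ gates and at most $s+1$ constants, so $m+\delta(B)=O(s)$. $\square$
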